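# Which Comparisons of Several Data Streams Can Be Approximated? A Sharp Threshold for Fixed Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Feigenbaum, Kannan, Strauss, and Viswanathan showed how to approximate $\sum_i|a_i-b_i|$ in small space when the non-zero values of $a$ and $b$ arrive once each, in adversarial order. We ask which sums $\sum_{i<n} g(a_i^1,\ldots,a_i^k)$ can be approximated when $k$ functions arrive in this way. We answer the question for every fixed $k$, every fixed finite alphabet, and every non-negative $g$ with $g(0,\ldots,0)=0$.

The zeros of $g$ generate an integer lattice, which determines a number $\rho(g)\in[1,\infty]$. In one pass, every constant approximation factor above $\rho(g)$ is achievable with $O(\log^2 n)$ bits, and every constant factor below it requires $\Omega(n)$ bits. The threshold is finite exactly when the zeros of $g$ are the solutions of an equation over an abelian group, and then two passes achieve every constant factor above 1 with $O(\log^2 n)$ bits. Otherwise, every finite factor requires $\Omega(n)$ bits, even with a constant number of passes over a randomly ordered stream. We also exhibit a comparison of four streams that is hard in this sense and yet has sketches of logarithmic size.

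## 1 Introduction

A network operator often wants to know whether the reports of several routers are consistent. With two routers, consistency usually means equality, and the $L^1$-difference algorithm of Feigenbaum, Kannan, Strauss, and Viswanathan [FKSV99] measures the departure from it. With more routers there are many other rules to check. The traffic entering a junction on two links should equal the traffic leaving on a third. A flow should appear at all of the replicas of a service or at none. One would like to estimate how often, and how badly, such a rule is broken, without storing the reports.

Some rules cannot be monitored in this way. It is shown in [FKSV99] that one can approximately count the indices at which two streams differ, but not those at which they differ by more than 20%. We ask where the boundary lies.

Let $g$ assign a non-negative penalty to each $k$-tuple over $\{0,\ldots,M-1\}$, with no penalty for the all-zero tuple. The goal is to approximate $\sum_i g(a_i^1,\ldots,a_i^k)$. As in [FKSV99], each non-zero value is transmitted once and zeros are not transmitted. Throughout, $k$, $M$, and $g$ are fixed, the number $n$ of indices grows, and implicit constants may depend on $g$. Our main result is the following:

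> There is a number $\rho(g)\in[1,\infty]$, computable in polynomial time from the table of $g$, such that one pass and $O(\log^2 n)$ bits suffice for every constant approximation factor above $\rho(g)$, while every constant factor below $\rho(g)$ requires $\Omega(n)$ bits in one pass. If $\rho(g)$ is finite, a second pass lowers the threshold to 1. If it is infinite, $\Omega(n)$ bits are required for any constant number of passes, even in random order.

For example, take the rule $a+b=c$. The total imbalance has threshold 1, and the total traffic of the unbalanced flows has threshold exactly $2M-1$.

The algorithm is assembled from standard parts. The main contribution is the lower bound, which cannot in general be obtained by dividing the input between two players. For instance, checking $a_ib_ic_i=1$ in a non-abelian group requires linear space, although two players can do it cheaply however the items are divided between them. We use the following method instead:

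> Run the algorithm on an *illegal* stream, in which one index receives several values from the same router. The stream is chosen so that it can be read in two ways as a legal input plus some extra tuples of penalty zero. An algorithm with small space does not notice the extra tuples in either reading, so it cannot tell the two legal inputs apart.

Section 2 describes the models. Section 3 contains the algorithm and the lower bounds. Section 4 shows that the sketch model behaves differently, gives examples, and discusses earlier work.

## 2 Models of Computation

### 2.1 The Streaming Model

Write $[n]=\{0,\ldots,n-1\}$. A *table* is a function $g$ from $[M]^k$ to the non-negative rationals with $g(0,\ldots,0)=0$. The input consists of functions $a^1,\ldots,a^k:[n]\to[M]$. Put $a_i=(a_i^1,\ldots,a_i^k)$ and
$$G=\sum_{i\in[n]}g(a_i).$$
The stream contains one *item* $(i,j,a_i^j)$ for each pair $(i,j)$ with $a_i^j\ne0$. Streams of this form are called *legal*.

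**Definition 1** A *$c$-approximation* is a random variable $X$ such that $G\le X\le cG$ with probability at least $2/3$. A streaming algorithm must produce one for every input and every order of its items. In the *random-order* model, the order is uniformly random, and the probability is also taken over the order. In both models, all passes see the same order. ∎

For the lower bounds, an algorithm with $s$ bits of space is any distribution on deterministic machines with at most $2^s$ states. Thus randomness and computation are free, and the transition function may depend on the pass. We complete the transition function arbitrarily, so that it is defined for every state and every item. The machine can then be run on an illegal stream, on which nothing is required of its output. Our upper bounds do count the stored random bits.

### 2.2 The Sketch Model

**Definition 2** In a *sketch* of size $s$, site $j$ computes $s$ bits from $a^j$ and a shared random string. A referee produces a $c$-approximation from the $k$ messages and the random string. ∎

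## 3 The Threshold of a Table

### 3.1 An Approach to the Problem

Call a tuple $z$ *null* if $g(z)=0$. A *symbol* is a pair $(j,x)$ with $x\neq0$, and the symbols of a tuple $u$ are the pairs $(j,u_j)$ with $u_j\ne0$. Let $e(u)\in\mathbb Z^{k(M-1)}$ be the indicator vector of the symbols of $u$.

**Definition 3** Let $L$ be the set of integer combinations of the vectors $e(z)$ with $z$ null. Write $u\sim v$ if $e(u)-e(v)\in L$. The *threshold* $\rho(g)$ is the least $c\ge1$ such that $g(u)\le c\,g(v)$ whenever $u\sim v$. If there is no such $c$, put $\rho(g)=\infty$. ∎

Testing $u\sim v$ amounts to solving a linear system over the integers, so $\rho(g)$ can be computed in time polynomial in the size of the table [KB79].

**Theorem 4** *Let $g$ be a fixed table, and let $0<\epsilon<1$.*

1. *If $\rho(g)<\infty$, then $O(\epsilon^{-2}\log^2n)$ bits suffice for a $(1+\epsilon)\rho(g)$-approximation in one pass, and for a $(1+\epsilon)$-approximation in two passes.*
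2. *If $1\le c<\rho(g)$, then a $c$-approximation in one pass requires $\Omega(n)$ bits.*
3. *If $\rho(g)=\infty$, then deciding whether $G=0$ in $p$ passes, with success probability $2/3$, requires $\Omega(n/p^4)$ bits. In the random-order model it requires $\Omega(n/p^{k+4})$ bits.*

The idea of the algorithm is to add up the symbols of each index modulo $L$. Null tuples cancel, so one can sample the remaining indices and learn their equivalence classes.

The lower bound shows that one pass cannot separate equivalent tuples. If $u\sim v$, there are non-zero null tuples $z_t$ and $z'_t$, possibly with repetitions, such that
$$e(u)+\sum_{t=1}^{r}e(z_t)=e(v)+\sum_{t=1}^{r'}e(z'_t).\tag{1}$$
We give all the symbols counted in (1) to a single index $i^*$. The difficulty is that the algorithm may discover $i^*$, as a linear sketch does when $e(u)\notin L$. It could then watch that index and see the extra tuples. We arrange the stream so that any such discovery comes too late.

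### 3.2 Construction of Syndromes

**Proposition 5** *There are a finite abelian group $A$ and maps $\phi_j:[M]\to A$ with $\phi_j(0)=0$ such that the* syndrome *$\sigma(u)=\sum_j\phi_j(u_j)$ satisfies $\sigma(u)=\sigma(v)$ if and only if $u\sim v$. Moreover, the following are equivalent:*

1. *$\rho(g)<\infty$.*
2. *Every tuple $u$ with $e(u)\in L$ is null.*
3. *The null tuples are the solutions of $\sum_j\chi_j(u_j)=0$, for some maps $\chi_j$ into an abelian group with $\chi_j(0)=0$.*

**Proof.** The group $\mathbb Z^{k(M-1)}/L$ is a product of a finite group and copies of $\mathbb Z$. Reduce each copy of $\mathbb Z$ modulo an integer large enough to keep the finitely many classes of tuples distinct. This gives $A$, and $\phi_j(x)$ is the image of the symbol $(j,x)$.

The threshold is infinite exactly when a non-null $u$ is equivalent to a null tuple, that is, when $e(u)\in L$ for some non-null $u$. So conditions 1 and 2 are equivalent. Condition 2 gives condition 3 with $\chi_j=\phi_j$. Conversely, the $\chi_j$ define a homomorphism on $\mathbb Z^{k(M-1)}$ that vanishes on $L$, which gives condition 2. ∎

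We also need sparse recovery over $A$. Put $d=\lceil\log_2n\rceil$.

**Lemma 6** *For every $K$ there is an explicit integer matrix $H$, with $10Kd$ rows and $n$ columns, such that $\xi\mapsto H\xi$ is one-to-one on the vectors in $A^n$ with at most $5K$ non-zero entries.*

**Proof.** For each prime $q$ dividing $|A|$, take distinct $\beta_i\in GF(q^d)$, and write the column $(1,\beta_i,\ldots,\beta_i^{10K-1})$ in coordinates over $GF(q)$. Any $10K$ of these columns are independent. Combine the matrices for the different primes by the Chinese remainder theorem.

Suppose $H\xi=0$, where $\xi\ne0$ has at most $10K$ non-zero entries. Replacing $\xi$ by a multiple, we may assume that it has prime order $q$. Its entries then lie in a vector space over $GF(q)$. Applying a linear functional that does not vanish on all of them gives a dependence among at most $10K$ columns, a contradiction. ∎

### 3.3 The Algorithm

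Assume $\rho(g)<\infty$, and scale $g$ so that its positive values lie in $[1,\Lambda]$. Let $h(\alpha)$ be the largest value of $g$ on a tuple with syndrome $\alpha$, or 0 if there is no such tuple. Then
$$g(u)\le h(\sigma(u))\le\rho(g)\,g(u).\tag{2}$$
Put $K=\lceil160\Lambda^2/\epsilon^2\rceil$, and let $H_i$ be the $i$'th column of $H$.

**Figure 1: The one-pass algorithm**

```
Initialize:
    Pick a pairwise independent uniform hash function from [n] to {0,1}^d.
    // S_t is the set of indices whose hash value begins with t zeros.
    For t = 0 to d do  y_t = 0

For each item (i, j, x) do
    For each t with i in S_t do  y_t += H_i φ_j(x)

For t = d down to 0 do
    Find ξ with at most 5K non-zero entries and Hξ = y_t (abort if none).
    If ξ has at least K non-zero entries, or t = 0, then
        output (1+ε) 2^t Σ_i h(ξ_i) and stop.
```

The two-pass algorithm finds $t$ and $\xi$ in the same way. In its second pass it records $a_i$ for each $i$ with $\xi_i\ne0$, and it uses $g(a_i)$ in place of $h(\xi_i)$.

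### 3.4 Correctness and Cost

**Theorem 7** *Let $w_i=h(\sigma(a_i))$ for the one-pass algorithm and $w_i=g(a_i)$ for the two-pass algorithm, and put $V=\sum_iw_i$. With probability at least $9/10$, the output lies between $V$ and $\frac{1+\epsilon}{1-\epsilon}V$. Both algorithms use $O(\epsilon^{-2}\log^2n)$ bits.*

**Proof.** By Proposition 5, $\sigma(a_i)=0$ exactly when $a_i$ is null. In that case $w_i=0$, and otherwise $1\le w_i\le\Lambda$.

Let $\nu$ be the number of non-null indices, let $X_t$ be the number of them in $S_t$, and let $Y_t=\sum_{i\in S_t}w_i$. By pairwise independence, $\mathrm{Var}(X_t)\le\nu2^{-t}$ and $\mathrm{Var}(Y_t)\le\Lambda^2\nu2^{-t}$. Let $t^*$ be the largest $t\ge 0$ with $\nu2^{-t}\ge2K$, or 0 if there is none. Then $\nu2^{-t^*}<4K$, so $\sum_{t\ge t^*}\nu2^{-t}<8K$. By Chebyshev's inequality,
$$|X_t-\nu2^{-t}|\le K\quad\text{and}\quad|Y_t-V2^{-t}|\le\epsilon K\qquad\text{for all }t^*\le t\le d,$$
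except with probability $8/K+8\Lambda^2/(\epsilon^2K)\le1/10$.

Suppose these inequalities hold. Then $X_t\le5K$ for $t\ge t^*$, so at these levels $\xi$ is the true vector of syndromes restricted to $S_t$. Either $t^*=0$ or $X_{t^*}\ge K$, so the algorithm stops at some $t\ge t^*$. If $t=0$, then $Y_t=V$. Otherwise $Y_t\ge X_t\ge K$. In both cases $|2^tY_t-V|\le\epsilon2^tY_t$, which gives the claim about the output.

The algorithm stores $10Kd(d+1)$ elements of $A$ and a seed of $O(d)$ bits. Columns of $H$ are computed when needed. Exhaustive search finds $\xi$ within the same space; we make no claim about post-processing time. ∎

Part 1 of Theorem 4 follows from (2), after rescaling $\epsilon$.

### 3.5 Optimality in One Pass

We first prove two lemmas that hold for any number $p$ of passes. Fix a deterministic machine with at most $2^s$ states. Our bounds on statistical distance hold for every such machine, and therefore for the output of a randomized algorithm.

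Divide each pass into consecutive *slots*. A *placement* is a set of pairs (symbol, slot). It *realizes* a tuple $u$ if it contains each symbol of $u$ exactly once, and no other symbol. A placement $R_i$ for each index $i$ determines a stream: a slot contains the item $(i,j,x)$ when $R_i$ puts $(j,x)$ in that slot. Within a slot, the items follow a fixed linear order $\prec$.

Fix a list $B_1,\ldots,B_m$ of placements, each of which realizes a null tuple. We call these *patterns* and their subscripts *types*. Different types may have the same pattern. For a placement $Q$, the experiment $\mathcal E(Q)$ is as follows.

- Choose $i^*\in[n]$ uniformly, and put $R_{i^*}=Q$.
- For each $i\ne i^*$, independently choose a uniform type $D_i$ and a uniform bit $b_i$. Put $R_i=B_{D_i}$ if $b_i=1$, and $R_i=\emptyset$ if $b_i=0$.
- Run the machine. The *transcript* $T$ lists its states at the ends of all slots of all passes.

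If $Q$ realizes $u$, then the stream is legal and $G=g(u)$.

Let $D$ consist of $i^*$ and all the $D_i$. For a set $J$ of types, let $b_J$ be the bits of the indices with types in $J$, and let $b_{-J}$ be the other bits. For a random variable $Y$, let
$$\delta(Q,Q';Y)$$
be the statistical distance between the distributions of $(D,Y)$ in $\mathcal E(Q)$ and in $\mathcal E(Q')$. This distance does not increase when $Y$ is replaced by a function of $(D,Y)$, provided that the function is the same in both experiments. Put
$$\eta=\sqrt{2mkps/n}.$$

**Lemma 8** *For each type $t$, we have $\delta(B_t,\emptyset;\,b_{-\{t\}},T)\le\eta$.*

**Proof.** Consider a run in which all $n$ indices receive a type and a bit. Fix all the types, and fix the bits of the indices whose type is not $t$. Only the slots used by $B_t$, at most $k$ in number, now have variable contents. Hence $T$ is determined by at most $kp$ of its entries, and its entropy is at most $kps$.

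The remaining bits are independent, so their individual mutual informations with $T$ sum to at most $kps$. Let $\theta_i$ be the statistical distance between the distributions of $T$ given $b_i=0$ and given $b_i=1$. By Pinsker's inequality, the mutual information of $b_i$ and $T$ is at least $\theta_i^2/2$. Averaging over what was fixed gives
$$\sum_i\frac1m\,E[\theta_i^2\mid D_i=t]\le2kps.$$
Given $D_i=t$, the cases $b_i=1$ and $b_i=0$ are the experiments $\mathcal E(B_t)$ and $\mathcal E(\emptyset)$ with $i^*=i$. The distance in the lemma is therefore $\frac1n\sum_iE[\theta_i\mid D_i=t]$, which is at most $\eta$ by the Cauchy–Schwarz inequality. ∎

**Lemma 9** *Color each slot red or blue, and let $J_1$ and $J_2$ be disjoint sets of types. Suppose that $Q_1$ and the patterns of $J_1$ use only red slots, and that $Q_2$ and the patterns of $J_2$ use only blue slots. Let $F=b_{-(J_1\cup J_2)}$, and let $U$ be an initial segment of $T$ of fixed length. Put $\delta_1=\delta(Q_1,\emptyset;F,U)$ and $\delta_2=\delta(Q_2,\emptyset;F,U)$. Then*

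*(a) $\delta(Q_1\cup Q_2,\emptyset;\,F,U)\le\delta_1+\delta_2$;*

*(b) $\delta(Q_1\cup Q_2,Q_1;\,F,b_{J_1},U)\le\delta_1+\delta_2$.*

**Proof.** The pair $(D,F)$ has the same distribution in all four experiments, so it suffices to prove the inequalities with $(D,F)$ fixed. Let $x,y\in\{0,1\}$ indicate whether $Q_1$ and $Q_2$ are present. The contents of the red slots are determined by $x$ and $b_{J_1}$, and those of the blue slots by $y$ and $b_{J_2}$.

For a sequence $\tau$ of states, $U=\tau$ holds exactly when each slot takes the machine from the preceding state of $\tau$ (initially, the start state) to the next one. This is the conjunction of a condition on the red slots and a condition on the blue slots. Let $\alpha_x(\tau)$ and $\beta_y(\tau)$ be their probabilities. Since $b_{J_1}$ and $b_{J_2}$ are independent, $\Pr[U=\tau]=\alpha_x(\tau)\beta_y(\tau)$. With sums over $\tau$, and with $(\cdot)^+$ denoting the positive part,
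$$\delta_1=\sum(\alpha_0-\alpha_1)^+\beta_0=\sum(\alpha_1-\alpha_0)^+\beta_0,\qquad\delta_2=\sum\alpha_0(\beta_0-\beta_1)^+.$$
Part (a) follows from
$$(\alpha_0\beta_0-\alpha_1\beta_1)^+\le(\alpha_0-\alpha_1)^+\beta_0+\alpha_0(\beta_0-\beta_1)^+.$$

For (b), take $x=1$. Given $U=\tau$, the vector $b_{J_1}$ is uniform among the vectors that satisfy the red condition, whatever $y$ is. So including $b_{J_1}$ does not change the distance, which is
$$\sum\alpha_1(\beta_0-\beta_1)^+\le\sum\alpha_0(\beta_0-\beta_1)^++\sum(\alpha_1-\alpha_0)^+\beta_0=\delta_2+\delta_1.\qquad∎$$

**Corollary 10** *If the patterns of the types in $J$ use pairwise disjoint sets of slots, then*
$$\delta\Big(\bigcup_{t\in J}B_t,\emptyset;\,b_{-J},T\Big)\le|J|\,\eta.$$

**Proof.** Use induction on $|J|$. Choose $t\in J$, color the slots of $B_t$ blue and all others red, and apply Lemma 9(a) with $J_1=J\setminus\{t\}$ and $J_2=\{t\}$. Since $b_{-J}$ is part of both $b_{-J_1}$ and $b_{-J_2}$, the induction hypothesis gives $\delta_1\le(|J|-1)\eta$, and Lemma 8 gives $\delta_2\le\eta$. ∎

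**Theorem 11** *Suppose that (1) holds with $u\ne v$, and put $C=r+r'+2k$. If $g(u)>c\,g(v)$, then a $c$-approximation in one pass requires at least $n/(18kC^3)$ bits.*

**Proof.** Call a symbol *stray* if it occurs in no null tuple. By (1), $u$ and $v$ have the same stray symbols.

The stream begins with one *main* slot for each occurrence of a non-stray symbol on the left side of (1). Let $P$ be the placement that puts each occurrence in its own slot. The two sides of (1) give two partitions
$$P=Q_u\cup Z_1\cup\cdots\cup Z_r=Q_v\cup Z'_1\cup\cdots\cup Z'_{r'},$$
in which $Z_t$ realizes $z_t$ and $Z'_t$ realizes $z'_t$. Let $O$ put the stray symbols of $u$ in one further slot, after the main slots. Then $Q_u\cup O$ realizes $u$, and $Q_v\cup O$ realizes $v$.

Next we add patterns that conceal $i^*$ until the main slots are over. For each pair $\pi\in Q_u\cup Q_v$, choose a null tuple containing the symbol of $\pi$. Realize it by a placement $N_\pi$ that contains $\pi$ and puts the other symbols in a new slot of their own, after the main slots. The list of patterns consists of the $Z_t$, the $Z'_t$, and the $N_\pi$. Thus $m\le C$.

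Color the slots of $Z_1,\ldots,Z_r$ blue and all others red. Let $J_1$ be the types of the $N_\pi$ with $\pi\in Q_u$, and let $J_2$ be the types of the $Z_t$. Put $Q_1=Q_u\cup O$ and $Q_2=\bigcup_t Z_t$, and let $U$ be the transcript of the main slots.

On the main slots, $Q_1$ agrees with $\bigcup_{\pi\in Q_u}N_\pi$. Hence Corollary 10 gives $\delta_1\le k\eta$. It also gives $\delta_2\le r\eta$. By Lemma 9(b),
$$\delta(P\cup O,\;Q_u\cup O;\;F,b_{J_1},U)\le(k+r)\eta.$$
All slots after the main slots are red. So the final state is the same function of $(D,F,b_{J_1},U)$ in these two experiments, and its two distributions are within $(k+r)\eta$.

The same argument applies to $v$, with the same list of patterns and the same experiment $\mathcal E(P\cup O)$. Therefore the outputs in $\mathcal E(Q_u\cup O)$ and $\mathcal E(Q_v\cup O)$ are within $C\eta$ in statistical distance. These two experiments produce legal streams, with $G=g(u)$ and $G=g(v)$. No output is correct for both, so $C\eta\ge1/3$. Since $\eta^2\le2Cks/n$, the bound follows. ∎

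This proves part 2 of Theorem 4. The hard inputs have at most one non-null index. Repeating every index $\lambda$ times shows that telling $G=\lambda g(u)$ from $G=\lambda g(v)$ in one pass requires $\Omega(n/\lambda)$ bits.

### 3.6 Several Passes and Random Order

The concealment above lasts for only one pass, as part 1 of Theorem 4 shows it must. When $\rho(g)=\infty$, we can renew it in each pass by using another copy of relation (1).

By Proposition 5, there is a non-null $u$ for which (1) holds with $v=(0,\ldots,0)$. Cut the first $pkr$ slots into $p$ *blocks* of $kr$ slots each, numbered $p,p-1,\ldots,1$ in order of arrival. Call a placement $Q$ *good* if it realizes $u$, puts its symbols in distinct slots, and avoids the blocks.

Fix a good $Q$. Let $P_\ell$ put each symbol occurrence of $z_1,\ldots,z_r$ in its own slot of block $\ell$. Then $P_\ell$ splits into $r$ *inner* patterns, which realize the $z_t$. By (1), $P_\ell\cup Q$ splits into $r'$ *outer* patterns, which realize the $z'_t$. We say that these $r+r'$ patterns have *level* $\ell$.

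**Lemma 12** *Suppose that the list of patterns includes these $p(r+r')$ patterns, as distinct types. Then $\delta(Q,\emptyset;T)\le p(r+r')\eta$.*

**Proof.** Give all other types level $p+1$. Let $F_\ell$ be the bits of the types of level greater than $\ell$, and let $T_\ell$ be the transcript of the first $\ell$ passes. Put $\Delta_\ell=\delta(Q,\emptyset;F_\ell,T_\ell)$. Since $\Delta_0=0$, it suffices to prove that
$$\Delta_\ell\le\Delta_{\ell-1}+(r+r')\eta.$$
Corollary 10, applied to the outer types of level $\ell$, gives
$$\delta(P_\ell\cup Q,\emptyset;\,F_\ell,T_\ell)\le r'\eta.\tag{3}$$

Now color block $\ell$ blue and all other slots red. Let $J_1$ be the types of level less than $\ell$, and let $J_2$ be the inner types of level $\ell$. Put $Q_1=Q$ and $Q_2=P_\ell$. Let $U$ be the transcript up to the end of block $\ell$ in pass $\ell$. The vector $F$ of Lemma 9 contains $F_\ell$ and is contained in $F_{\ell-1}$.

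Corollary 10 gives $\delta_2\le r\eta$. To bound $\delta_1$, note that neither $Q$ nor any pattern of level less than $\ell$ uses the blocks $p,\ldots,\ell$. So $(F,U)$ is the same function of $(D,F_{\ell-1},T_{\ell-1})$ in $\mathcal E(Q)$ and in $\mathcal E(\emptyset)$. Hence $\delta_1\le\Delta_{\ell-1}$.

The remaining slots of pass $\ell$ are red. So $T_\ell$ is the same function of $(D,F,b_{J_1},U)$ in $\mathcal E(P_\ell\cup Q)$ and in $\mathcal E(Q)$. By Lemma 9(b),
$$\delta(P_\ell\cup Q,Q;\,F_\ell,T_\ell)\le\Delta_{\ell-1}+r\eta.\tag{4}$$
Adding (3) and (4) completes the proof. ∎

**Proof of part 3 of Theorem 4.** If $Q$ realizes $u$, then $\mathcal E(Q)$ and $\mathcal E(\emptyset)$ produce legal streams with $G>0$ and $G=0$, respectively.

For adversarial order, take any good $Q$, and use only the $m=p(r+r')$ patterns above. Lemma 12 gives $m\eta\ge1/3$, so
$$s\ge\frac{n}{18k(r+r')^3p^4}.$$

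For random order, use $W=6k^2(pr+1)$ slots. For each null tuple $z$ and each map $f$ from $\{1,\ldots,k\}$ to the slots, list $2p$ copies of the pattern that puts each symbol $(j,z_j)$ of $z$ in slot $f(j)$. Then $m=O(p^{k+1})$. Lemma 12 needs a given pattern at most twice per level, so this list meets its hypothesis for every good $Q$.

Choose $\prec$ uniformly at random, and choose $Q$ by putting each symbol of $u$ in an independent uniform slot. In both experiments, given the input, the items lie in independent uniform slots, and $\prec$ breaks ties. The order is therefore uniformly random. The placement $Q$ fails to be good with probability at most $(pk^2r+k^2)/W=1/6$. Lemma 12 holds for each fixed $\prec$ and each good $Q$, so
$$1/3\le1/6+p(r+r')\eta.$$
This gives $s=\Omega(n/p^{k+4})$. ∎

## 4 Related Work

### 4.1 Relationship with Sketch Algorithms

The one-pass algorithm of Figure 1 is linear, so it is also a sketch. One might expect that a table with no small-space streaming algorithm has no small sketch either. For two streams this is true.

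**Proposition 13** *If $k=2$ and $\rho(g)=\infty$, then every finite approximation factor requires sketches of size $\Omega(n)$.*

**Proof.** Suppose that $(x,y)$, $(x',y)$, and $(x,y')$ are null and $(x',y')$ is not. Then deciding whether $G=0$ includes set disjointness, which requires $\Omega(n)$ bits [KN97].

If there are no such values, the null pairs form rectangles that share no row or column. Number the rectangles, giving 0 to the one containing $(0,0)$. Give each row and column the number of its rectangle, or a new number if it meets none. A pair is null exactly when its two numbers agree, so $\rho(g)<\infty$ by Proposition 5. ∎

For four streams it is false. Let $g^*$ be the table with $k=M=4$ that is 0 on the seven tuples
$$0000,\quad1111,\quad2222,\quad3333,\quad1032,\quad2301,\quad3210$$
and 1 elsewhere. These tuples, together with $0123$, are the clauses of the four-player XOR game of Tang *et al.* [TZBWC26], from which we take the configuration.

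**Theorem 14** *We have $\rho(g^*)=\infty$. Nevertheless, $g^*$ has $(1+\epsilon)$-approximating sketches of size $O(\epsilon^{-3}\log(n/\epsilon))$. The same space suffices in one pass if each of the four streams is sorted by index, however they are interleaved.*

Number the streams $0,1,2,3$. Put $\bar x=(x,x,x,x)$ and $\hat x=(x,x\oplus1,x\oplus2,x\oplus3)$, where $\oplus$ is bitwise exclusive or. All of these eight tuples are null except $\hat0$. Since $\sum_xe(\bar x)=\sum_xe(\hat x)$, we have $e(\hat0)\in L$, and so $\rho(g^*)=\infty$. The sketch uses a non-abelian group in place of $A$.

**Lemma 15** *There are a finite group $\Gamma_0$, a subgroup $\Gamma\le\Gamma_0^4$, and maps $\gamma_j:[4]\to\Gamma_0$ with $\gamma_j(0)=1$, such that $u$ is null for $g^*$ if and only if $(\gamma_j(u_j))_j\in\Gamma$.*

**Proof.** Let $\omega=\sqrt{-1}$. Let $X$ be the $4\times4$ cyclic shift and $Y=\mathrm{diag}(1,\omega,\omega^2,\omega^3)$, so that $YX=\omega XY$. Put
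$$v_0=(0,0),\quad v_1=(1,0),\quad v_2=(0,1),\quad v_3=(-1,-1),$$
and let $U_x=X^aY^b$, where $v_x=(a,b)$. Then $U_yU_x=\omega^{\det(v_x,v_y)}U_xU_y$.

For a tuple $u$, put $U(u)=\bigotimes_jU_{u_j}$. The matrices $U(u)$ and $U(u')$ commute if $\sum_j\det(v_{u_j},v_{u'_j})\equiv0\pmod4$. This holds for any two of the eight tuples:

- For $\bar x$ and $\bar y$, the four terms are equal.
- For $\bar x$ and $\hat y$, the sum is $\det(v_x,v_0+v_1+v_2+v_3)=0$.
- For $\hat x$ and $\hat y$ with $x\neq y$, the terms $j$ and $j\oplus x\oplus y$ cancel.

The eight matrices therefore have a common eigenvector $\psi$. They have finite order, so the eigenvalues are roots of unity.

Let $\Pi=U_1U_2U_3$. The commutation rule gives $U_2U_3U_1=\Pi$ and $U_1U_3U_2=U_3U_2U_1=\omega\Pi$. Hence
$$\prod_{x=0}^3U(\hat x)=\Pi\otimes\omega\Pi\otimes\Pi\otimes\omega\Pi=-\prod_{x=0}^3U(\bar x).\tag{5}$$

We now multiply the matrices used for certain symbols by roots of unity. For $x=1,2,3$, rescale the matrix for the symbol $(0,x)$ so that $U(\hat x)\psi=\psi$. Then rescale the matrix for $(x,x)$ so that $U(\bar x)\psi=\psi$. These choices do not interfere: among the null tuples, $(0,x)$ occurs only in $\hat x$ and $\bar x$, and $(x,x)$ occurs only in $\bar x$. Now all seven null tuples fix $\psi$. Both sides of (5) involve the same symbols, so (5) still holds, and it gives $U(\hat0)\psi=-\psi$.

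The rescaled $4\times4$ matrices generate a finite group $\Gamma_1$. Put $\Gamma_0=\Gamma_1\times([4],\oplus)$, and let $\gamma_j(x)$ be the pair consisting of $x$ and the matrix that stream $j$ uses for $x$. Let $\Gamma$ consist of the quadruples for which the tensor product of the matrices fixes $\psi$ and the components in $[4]$ form one of the eight tuples. The eight tuples are closed under $\oplus$, so $\Gamma$ is a subgroup. It has the required property. ∎

**Proof of Theorem 14.** Assume $\epsilon\le1/100$. Define sets $S_t$ as in Figure 1, now for $0\le t\le\lceil\log_2(n/\epsilon)\rceil$. Site $j$ stores, for each $t$, the product of the $\gamma_j(a_i^j)$ over $i\in S_t$, taken in increasing order of $i$. These products can be maintained on a sorted stream.

Say that level $t$ *rejects* if the quadruple of products is not in $\Gamma$. It does not reject if $S_t$ contains no non-null index, and it does reject if $S_t$ contains exactly one. Put $\lambda_t=2^{-t}G$. By pairwise independence, the probability of rejection lies between $\lambda_t-\lambda_t^2$ and $\lambda_t$.

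Make $K=\lceil36/\epsilon^3\rceil$ independent repetitions, and let $f_t$ be the fraction in which level $t$ rejects. Output $(1+37\epsilon)2^tf_t$ for the largest $t$ with $f_t\ge\epsilon$, or 0 if there is no such $t$.

If $G=0$, the output is 0. Otherwise choose $t^*$ with $3\epsilon\le\lambda_{t^*}<6\epsilon$. By Chebyshev's inequality, every $f_t$ with $t\ge t^*$ is within $\epsilon^2$ of its mean, except with probability $12\epsilon/(K\epsilon^4)\le1/3$. In that event $|f_t-\lambda_t|\le37\epsilon^2$ for all $t\ge t^*$, and in particular $f_{t^*}\ge\epsilon$. The chosen $t$ is therefore at least $t^*$, and $|2^tf_t-G|\le37\epsilon\,2^tf_t$. Rescaling $\epsilon$ completes the proof. ∎

We do not settle whether such an example exists for three streams. The corresponding gap for XOR games does not occur with three players [BH20].

### 4.2 Some Particular Comparisons

*Two streams.* Suppose $g$ vanishes exactly on the diagonal. Then $L$ identifies the symbol $(1,x)$ with the negative of $(2,x)$ and imposes nothing else. No two off-diagonal pairs are equivalent, so $\rho(g)=1$. This covers the $L^1$ difference and the number of disagreements. For the 20% rule of [FKSV99], the identity $e(11,15)=e(11,13)+e(13,15)-e(13,13)$ shows that $\rho=\infty$ when $M\geq16$.

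*Conservation of traffic.* Suppose the null triples are those with $a+b=c$. Using the triples $(x,0,x)$, $(0,x,x)$, and $(x,1,x+1)$, one finds that $e(a,b,c)\equiv(a+b-c)\,e(1,0,0)$ modulo $L$. So two triples are equivalent exactly when they have the same imbalance $a+b-c$. In particular, $|a+b-c|$ has threshold 1.

Now let the penalty of an unbalanced triple be $a+b+c$. On triples of imbalance $y\ne0$, it lies between $|y|$ and $|y|+2(M-1)$. The triples $(1,0,0)$ and $(M-1,1,M-1)$ attain both bounds for $y=1$. The threshold is therefore $2M-1$.

*Products in a group.* Let the alphabet be a fixed non-abelian finite group, with the identity as the untransmitted value.

**Corollary 16** *Deciding whether $a_ib_ic_i=1$ for all $i$ requires $\Omega(n)$ bits in any constant number of passes. However, if the items are divided arbitrarily between two players with shared randomness, then $O(1)$ bits of communication suffice.*

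**Proof.** The null triples $(x,1,x^{-1})$ and $(1,x,x^{-1})$ show that the symbols $(1,x)$ and $(2,x)$ agree modulo $L$. Hence $(a,b,c)\sim(b,a,c)$. Taking $ab\neq ba$ and $c=(ab)^{-1}$ gives $\rho=\infty$.

For the protocol, each player replaces the values that it does not hold by the identity. At each index it computes $ab$ if it lacks $c$, $bc$ if it lacks $a$, $ca$ if it lacks $b$, and $abc$ if it holds all three. These rules agree when more than one applies. The product of the two players' results is conjugate to $abc$. So the players need only test whether one vector of results is the entrywise inverse of the other, which is an equality test [KN97]. ∎

Our constants depend on the table. In particular, Theorem 4 does not recover the logarithmic dependence on $M$ that [FKSV99] obtain for the $L^1$ difference. It also does not address the factor $c=\rho(g)$ itself.

### 4.3 Earlier Classifications

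Guha, Indyk, and McGregor [GIM08] gave a necessary condition for approximating $\sum_ig(a_i,b_i)$ when the values are built up by increments. Braverman and Ostrovsky [BO10] and Braverman *et al.* [BCWY16] classified broad families of functions of a single frequency vector. These lower bounds use the freedom to update a value several times, which our model does not allow. The distinction matters: Abdullah *et al.* [AKMVV15] showed that some divergences that are hard under increments become easy when each value arrives whole. Particular functions of many streams, such as dominance norms [CM03] and sizes of set expressions [GGR03], have also been studied. We know of no earlier classification of all tables in the present model.

Li, Nguyen, and Woodruff [LNW14] showed that algorithms for very long streams with deletions can be replaced by linear sketches, and Jiang, Liu, and Yu [JLY26] treated streams of polynomial length. Such a reduction can fail on restricted streams [KP20]. For our sums, Theorem 4 shows that a linear sketch reaches the one-pass approximation threshold, although the streams have no deletions and at most $k$ items per index.

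### 4.4 Earlier Work on the Techniques

Subsampling followed by sparse recovery is a standard way to sample the support of a vector [FIS08]; see [PW24] for sketches of vectors with entries in more general groups. Lemma 8 is a standard direct-sum argument for information [CSWY01, BJKS04]. Lemma 9 is a variant of the cut-and-paste argument of [BJKS04]. What is new here is their use on illegal streams to realize an arbitrary relation (1), together with the concealment and the induction on passes.

The condition in Proposition 5 is familiar from the study of constraint satisfaction, where it is called having an abelian embedding; see [CJP20, BGJLW25]. Brakensiek *et al.* [BGJLW25] gave a relation of arity six that embeds in the Pauli group but in no abelian group. Lemma 15 applies the same idea to the configuration of [TZBWC26].

## References

[AKMVV15] A. Abdullah, R. Kumar, A. McGregor, S. Vassilvitskii, and S. Venkatasubramanian. Sketching, embedding, and dimensionality reduction for information spaces. arXiv:1503.05225, 2015.

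[BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.*, 68:702–732, 2004.

[BH20] A. Bene Watts and J. W. Helton. 3XOR games with perfect commuting operator strategies have perfect tensor product strategies and are decidable in polynomial time. arXiv:2010.16290, 2020.

[BGJLW25] J. Brakensiek, V. Guruswami, B. M. P. Jansen, V. Lagerkvist, and M. Wahlström. The richness of CSP non-redundancy. arXiv:2507.07942, 2025.

[BCWY16] V. Braverman, S. R. Chestnut, D. P. Woodruff, and L. F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. In *Proc. PODS*, 2016.

[BO10] V. Braverman and R. Ostrovsky. Zero-one frequency laws. In *Proc. STOC*, 2010.

[CSWY01] A. Chakrabarti, Y. Shi, A. Wirth, and A. Yao. Informational complexity and the direct sum problem for simultaneous message complexity. In *Proc. FOCS*, 2001.

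[CJP20] H. Chen, B. M. P. Jansen, and A. Pieterse. Best-case and worst-case sparsifiability of Boolean CSPs. *Algorithmica*, 82, 2020.

[CM03] G. Cormode and S. Muthukrishnan. Estimating dominance norms of multiple data streams. In *Proc. ESA*, 2003.

[FKSV99] J. Feigenbaum, S. Kannan, M. Strauss, and M. Viswanathan. An approximate $L^1$-difference algorithm for massive data streams. In *Proc. FOCS*, 1999. Expanded version, September 1999.

[FIS08] G. Frahling, P. Indyk, and C. Sohler. Sampling in dynamic data streams and applications. *Int. J. Comput. Geom. Appl.*, 18, 2008.

[GGR03] S. Ganguly, M. Garofalakis, and R. Rastogi. Processing set expressions over continuous update streams. In *Proc. SIGMOD*, 2003.

[GIM08] S. Guha, P. Indyk, and A. McGregor. Sketching information divergences. *Machine Learning*, 72:5–19, 2008.

[JLY26] C. Jiang, Y. Liu, and H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.

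[KP20] J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. In *Proc. STOC*, 2020.

[KB79] R. Kannan and A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM J. Comput.*, 8:499–507, 1979.

[KN97] E. Kushilevitz and N. Nisan. *Communication Complexity.* Cambridge University Press, 1997.

[LNW14] Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *Proc. STOC*, 2014.

[PW24] S. Pettie and D. Wang. A unified construction of streaming sketches via the Lévy-Khintchine representation theorem. arXiv:2410.17426.

[TZBWC26] Z. Tang, C. Zhu, G. Bai, X. Wang, and R. Chen. A sharp local-question threshold for GHZ-equatorial completeness in four-player XOR games. arXiv:2608.11139, 2026.
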